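\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\title{On Relative Influence, Sampled Hessians and the Rarity of\\ Loss Estimate Preserving Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Influence computations on large data sets often replace the Hessian of the training loss with one computed from $m$ sampled points. Kounavis, Dia and Ramazanli call the result loss estimate preserving if it changes the influence values only by a common factor, and conjecture that many samples have this property. In this paper we determine how common such samples can be, for a linear classifier with $\mu$ parameters. We allow a relative error $\varepsilon$ in the matrix of influence values and write $m=\tau\mu/\varepsilon^2$, where $\mu\ll m\le e^{o(\mu)}$. For every $\tau<1$, the largest probability of success over all data sets is $\exp(-(J(\tau)+o(1))\mu)$, with an explicit $J(\tau)>0$. The formula for $J$ changes at the root $\tau_*\approx0.278$ of $1+\tau+\log\tau=0$. The upper bound needs no assumption on the data and also holds for importance sampling. The same threshold $\mu/\varepsilon^2$ applies to a single generic test point. We conclude that, below this threshold, random search for a preserving sample takes exponentially many trials on every data set.
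\end{abstract}

\section{Introduction}

Influence functions [2] estimate the effect of a training point on the loss at a test point. They require the inverse of a Hessian that is averaged over the whole training set. Kounavis, Dia and Ramazanli [1] propose to differentiate only with respect to the final classifier, and to average the Hessian over a small sample. They call the resulting relative influence function \emph{Loss Estimate Preserving} (LEP) if, for a given test point, it multiplies the influence of every training point by the same factor, up to negligible terms. Their Theorem 2 gives sufficient conditions for this. They conjecture that the sampled Hessians meeting these conditions form a set of non-negligible cardinality, and suggest finding one by random search.

We ask how large the set of LEP samples can be, as a fraction of all samples. The conjecture is informal, so we fix the following setting:

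\begin{itemize}
\item The classifier is a single linear layer with $\mu$ parameters, and the Hessian is computed from $m$ points.
\item ``Negligible'' means a relative mean square error of at most $\varepsilon^2$. The common factor may be chosen after the sample is seen.
\item The data set is arbitrary. It may be designed, with knowledge of $m$ and $\varepsilon$, to favor the conjecture.
\end{itemize}

Our results are the following:

\begin{itemize}
\item A sampled Hessian equals a given multiple of the true one with probability at most $\sqrt{\mu+1}\,e^{1-\mu}$, for every $m$. For $m=\mu$ this is attained up to a constant factor (Theorem \ref{t:exact}).
\item Let $m=\tau\mu/\varepsilon^2$. The largest probability, over all data sets, that a sample preserves the matrix of influence values is $\exp(-(J(\tau)+o(1))\mu)$, where
\begin{equation}\label{e:J}
J(\tau)=\begin{cases}
1-(1-\tau_*)\sqrt{\tau/\tau_*}, & 0\le\tau\le\tau_*,\\[2pt]
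\frac12(\tau-1-\log\tau), & \tau_*\le\tau\le1,
\end{cases}
\qquad 1+\tau_*+\log\tau_*=0
\end{equation}
(Theorems \ref{t:upper} and \ref{t:lower}). For $\tau\ge\tau_*$ the exponent is attained by a categorical feature with essentially equal frequencies. For $\tau<\tau_*$ it is attained by making a fraction $1-\sqrt{\tau/\tau_*}$ of the categories so rare that each should be sampled exactly once.
\item Fixing the test point does not lower the threshold. For $\tau<1$, on every data set and for all but an exponentially small set of test gradient directions, LEP samples are exponentially rare. This statement fails for $\tau>1$ (Theorem \ref{t:fixed}).
\end{itemize}

\section{Preliminaries and notation}

We consider a training set $\mathcal{Z}$ of $n$ points $z_i=(v_i,y_i)$. The vector $v_i\in\R^\mu$ is the output of a featurizer with a $1$ appended for the bias, and $y_i\in\{0,1\}$. The classifier predicts $\tilde y_i=\mathsf{sigm}(\hat\theta^\top v_i)$, where $\hat\theta$ minimizes the average binary cross entropy $\mathcal{L}$. With $h_i=\tilde y_i(1-\tilde y_i)$ we have
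\[
\nabla\mathcal{L}(z_i,\hat\theta)=(\tilde y_i-y_i)v_i,\qquad
\nabla^2\mathcal{L}(z_i,\hat\theta)=h_iv_iv_i^\top .
\]
The Hessian $H=\frac1n\sum_ih_iv_iv_i^\top$ is assumed positive definite. A \emph{sample} consists of $m$ independent uniform indices $i_1,\dots,i_m$, and its relative Hessian is $H^{(m)}=\frac1m\sum_jh_{i_j}v_{i_j}v_{i_j}^\top$. The influence of $z_p$ on a test point $z_t$ is
\[
I_{loss}(z_t,z_p)=-\nabla\mathcal{L}(z_t,\hat\theta)^\top H^{-1}\nabla\mathcal{L}(z_p,\hat\theta).
\]
The relative influence $I^{(m)}_{loss}$ is the same expression with $H^{(m)}$ in place of $H$.

We set $x_i=\sqrt{h_i}\,H^{-1/2}v_i$ and $\psi_i=(\tilde y_i-y_i)/\sqrt{h_i}\ne0$, and likewise for test points. Then $\frac1n\sum_ix_ix_i^\top=I$, and
\begin{equation}\label{e:M}
M=H^{-1/2}H^{(m)}H^{-1/2}=\sum_{j=1}^mX_jX_j^\top,\qquad X_j=x_{i_j}/\sqrt m .
\end{equation}
In these coordinates $I_{loss}=-\psi_t\psi_p\,x_t^\top x_p$ and $I^{(m)}_{loss}=-\psi_t\psi_p\,x_t^\top M^{-1}x_p$.

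\begin{defn}\label{d:lep}
($\varepsilon$-LEP sample). Let $0\le\varepsilon<1$. A sample with $H^{(m)}\succ0$ is $\varepsilon$-LEP at the test point $z_t$ if, for some $\rho$,
\[
\sum_{z_p\in\mathcal{Z}}\frac{\big(I_{loss}(z_t,z_p)-\rho I^{(m)}_{loss}(z_t,z_p)\big)^2}{\psi_t^2\psi_p^2}
\le\varepsilon^2\sum_{z_p\in\mathcal{Z}}\frac{I_{loss}(z_t,z_p)^2}{\psi_t^2\psi_p^2}.
\]
It is $\varepsilon$-LEP on $\mathcal{Z}$ if this holds, for a single $\rho$, after both sides are also summed over $z_t\in\mathcal{Z}$.
\end{defn}

The two conditions are equivalent, respectively, to
\begin{equation}\label{e:lep}
|x_t-\rho M^{-1}x_t|\le\varepsilon|x_t|
\qquad\text{and}\qquad
\|I-\rho M^{-1}\|_F^2\le\varepsilon^2\mu,
\end{equation}
and both force $\rho>0$. They are weaker than the requirement $|I_{loss}-\rho I^{(m)}_{loss}|\le\varepsilon|I_{loss}|$ on every term, which is closer to the wording of [1]. Our upper bounds therefore apply to that requirement too.

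Probabilities translate into fractions of subsets. If $n\ge m^2$, the sampled indices are distinct with probability at least $1/2$, so the fraction of $m$-element subsets with a given property is at most twice its probability. Conversely, if all points are replicated equally many times, the fraction of LEP subsets tends to the probability.

Asymptotic statements refer to any sequence of pairs $(\mu,m)$ with
\begin{equation}\label{e:regime}
\mu\to\infty,\qquad \lambda:=m/\mu\to\infty,\qquad \log m=o(\mu).
\end{equation}
The data set may vary arbitrarily along the sequence. The parameter $\tau$ is fixed and $\varepsilon^2=\tau/\lambda$. For a symmetric matrix $A$, we write $A=A_+-A_-$ for its positive and negative parts and $\|A\|_1$ for its trace norm. We write $\log_+=\max(\log,0)$. The numbers $\pi_L=e^{-L}L^L/L!$ decrease with $L$ and satisfy $\pi_L\ge1/(e\sqrt L)$.

\section{Standard anti-concentration theory}

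By (\ref{e:M}) and (\ref{e:lep}), the question is how likely a sample covariance matrix is to be unusually close to a multiple of the identity. We first summarize the closest results.

Mourtada [3, Corollary 1] proves that $\E\tr M^{-1}\ge\mu m/(m-\mu+1)$ for every distribution with $\E M=I$. This concerns an expectation at the scale $\rho=1$, and does not bound the chance of a lucky sample. Hu et al.\ [4] prove a lower bound for influence functions under Gaussian sketching of the parameters. It holds with constant probability, on a constructed family of matrices. Fox, Kwan and Sauermann [5, Theorem 1.8] show that a linear combination of independent, sparse Bernoulli variables takes any given nonzero value with probability at most $1/e+o(1)$. Theorem \ref{t:exact} is a matrix counterpart, with a factor $1/e$ for each dimension. We know of no earlier determination of the exponent over all distributions.

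Our proofs combine two known methods. One is Fourier analysis of small ball probabilities, as in Hal\'asz [6], together with the Brascamp--Lieb inequality, as in Rudelson and Vershynin [7]. The other is the chain rule for entropy applied in a random order, as in Radhakrishnan [8]. We use the following tools, in addition to eigenvalue interlacing and Schur's majorization theorem.

\paragraph{Entropy.} For probability measures $Q,P$ and bounded $f$,
\begin{equation}\label{e:DV}
\KL(Q\|P)\ge\E_Qf-\log\E_Pe^f ,
\end{equation}
and $\KL(Q\|P)\ge-\log P(A)$ if $Q(A)=1$. Let $Y=(Y_1,\dots,Y_L)$ be exchangeable, with finitely supported marginal $q$. Its total correlation is
\begin{equation}\label{e:chain}
\cC(Y)=\KL(\law Y\,\|\,q^{\otimes L})=\sum_{j=1}^L\sum_xq(x)\KL\big(\law(Y_{<j}\mid Y_j=x)\,\|\,\law Y_{<j}\big).
\end{equation}
It does not increase when a fixed map is applied to each $Y_j$. If $Y$ is an i.i.d.\ sequence of law $q_0$ conditioned on a permutation invariant event $\cE$, then
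\begin{equation}\label{e:cond}
-\log\Prob(\cE)=\cC(Y)+L\KL(q\|q_0)\ge\cC(Y).
\end{equation}

\paragraph{The geometric Brascamp--Lieb inequality [9][10].} Let $G$ be a standard Gaussian vector, and let $P_i$ be orthogonal projections with $\sum_iw_iP_i\preceq I$, where $w_i>0$. For bounded measurable $f_i\ge0$,
\begin{equation}\label{e:BL}
\E\prod_if_i(P_iG)^{w_i}\le\prod_i\big(\E f_i(P_iG)\big)^{w_i}.
\end{equation}
The usual hypothesis $\sum_iw_iP_i=I$ is restored by adding rank one projections with $f_i=1$.

\paragraph{Column selection [11, Theorem 1.1].} Let $M=\sum_{j\le m}X_jX_j^\top$ have eigenvalues $\chi_1\ge\chi_2\ge\cdots$, and let $0\le r\le\ell\le m$. There are $\ell$ of the $X_j$ such that the projection $P$ onto their orthogonal complement satisfies
\begin{equation}\label{e:GS}
\tr PMP\le\frac{\ell+1}{\ell+1-r}\sum_{i>r}\chi_i .
\end{equation}

\paragraph{Bounded differences [12].} If $f$ is a function of $L$ independent variables, and changing one of them changes $f$ by at most $b$, then $\log\E e^{f-\E f}\le Lb^2/8$.

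\paragraph{Gaussian small balls.} A symmetric convex set and a symmetric slab are nonnegatively correlated under Gaussian measure [13]. Together with Cram\'er's theorem for chi-square variables, this gives, for standard Gaussian $G\in\R^K$, fixed $0<\tau\le1$ and $K,R\to\infty$,
\begin{equation}\label{e:cramer}
\Prob\big(|G|^2\le\tau K,\ \max_j|G_j|\le R\big)\ge\exp\big(-\tfrac K2(\tau-1-\log\tau)-o(K)\big).
\end{equation}

\section{Exact preservation}

We begin with $\varepsilon=0$, where the entropy argument is short. All our examples have the following form.

\begin{defn}
(Categorical data set). Let $\nu_1,\dots,\nu_\mu$ be positive integers with sum $m$. There are $\mu$ categories, whose featurizer outputs are the zero vector and the standard basis vectors of $\R^{\mu-1}$. Category $j$ contains a fraction $\nu_j/m$ of the points, and half of its points have each label.
\end{defn}

For such data $\hat\theta=0$, and the $\mu$ distinct vectors $v_i$ are linearly independent. If category $j$ is sampled $N_j$ times, the eigenvalues of $M$ are therefore $N_j/\nu_j$.

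\begin{thm}\label{t:exact}
(On exact preservation). If $X_1,\dots,X_m\in\R^\mu$ are i.i.d.\ with finite support, then
\[
\Prob\Big(\sum_jX_jX_j^\top=I\Big)\le\sqrt{\mu+1}\;e^{1-\mu}.
\]
The same bound therefore holds for $\Prob(H^{(m)}=\rho H)$, for every data set, every $m$ and every fixed $\rho>0$. For each $m\ge\mu$ there is a categorical data set with $\Prob(H^{(m)}=H)\ge e^{1-\mu}$. For $m=\mu$ its probability is $\mu!/\mu^\mu\ge\sqrt{2\pi\mu}\,e^{-\mu}$.
\end{thm}

\begin{proof}
Assume that the event has positive probability, and let $Y$ be the sequence conditioned on it. By exchangeability $\E Y_jY_j^\top=I/m$. Let $x\ne0$ be in the support of $Y_1$, and put $c=|x|^2\le1$ and $u=x/|x|$. The variable
\[
u^\top\Big(I-\sum_{i<j}Y_iY_i^\top\Big)u=\sum_{i\ge j}(u^\top Y_i)^2
\]
is a nonnegative function of $Y_{<j}$ with mean $(m-j+1)/m$. Given $Y_j=x$, it is at least $c$. By Markov's inequality, the divergence indexed by $(j,x)$ in (\ref{e:chain}) is at least $\log_+\frac{mc}{m-j+1}$. With $y=mc$ and $k=\lfloor y\rfloor$, the sum of these bounds over $j$ is
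\[
\log\frac{y^k}{k!}\ge y+\log\pi_{k+1}\ge y-1-\tfrac12\log(y+1),
\]
because $e^{-y}y^k/k!$ decreases on $[k,k+1]$ to $\pi_{k+1}$. The last bound is also valid for $x=0$. The mean of $y$ under the law of $Y_1$ is $\mu$. Jensen's inequality gives $\cC(Y)\ge\mu-1-\frac12\log(\mu+1)$, and (\ref{e:cond}) proves the upper bound.

For the example take $\nu_1=\dots=\nu_r=1$, where $r=\mu-1$. Then $M=I$ exactly when each of these $r$ categories is sampled once. This has probability
\[
\frac{m!}{(m-r)!\,m^r}\Big(1-\frac rm\Big)^{m-r}=e^{-r}\frac{\pi_{m-r}}{\pi_m}\ge e^{-r},
\]
which equals $\mu!/\mu^\mu$ when $m=\mu$.
\end{proof}

\section{Light points and heavy points}

When an error is allowed, vectors of small norm and vectors of large norm need different arguments. In this section we bound the entropy cost of each kind, in a form that lets the two costs be added.

\begin{defn}
(Divergence of a random multiset). Let $N=(N_x)$ be the multiplicities of a random finite multiset of vectors $x\in\R^d$, with finitely many possible outcomes. We set
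\[
\alpha_x=\E N_x,\quad c_x=|x|^2,\quad S(N)=\sum_xN_xxx^\top,\quad
\cD(N)=\KL\Big(\law N\,\Big\|\,\bigotimes_x\mathrm{Poisson}(\alpha_x)\Big).
\]
We write $N^{>\gamma}$ for the part of $N$ with $c_x>\gamma$.
\end{defn}

A multinomial law is a product of Poisson laws conditioned on the total. Hence, if $N$ is the multiset of an exchangeable sequence $Y$ of length $L$,
\begin{equation}\label{e:DC}
\cD(N)=\cC(Y)-\log\pi_L .
\end{equation}

We fix $\zeta>0$ and an integer $k\ge3$, to be chosen later, and put $\sigma=(\zeta\lambda)^{-1/2}$. We measure a symmetric matrix $A$ by
\[
\Phi(A)=\tr\phi(A),\qquad \phi(y)=\frac k2\log\Big(1+\frac{y^2}{k\sigma^2}\Big).
\]
The function $\phi$ is quadratic near zero and grows slowly, so a few large eigenvalues have little effect on $\Phi$. Let $Z=g^\top g'/\sqrt k$, where $g,g'\in\R^k$ are independent standard Gaussian vectors. For $c>0$ we define
\[
F(c)=-\log\E\exp\Big(-\frac{1-\cos(cZ/\sigma)}{c}\Big)\ge0 .
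\]

\begin{lem}\label{l:light}
(On the cost of light points). Suppose that $\E S(N)\preceq aI$ with $a\ge1$, and that $\Phi(S(N)-I)\le w$ for every outcome. Then, for every $\gamma>0$,
\[
\cD(N)\ge\cD(N^{>\gamma})+\frac1a\sum_{0<c_x\le\gamma}\alpha_xc_xF(c_x)-w .
\]
\end{lem}

\begin{proof}
Let $G,G'$ be independent $d\times k$ standard Gaussian matrices. Integrating first over $G'$ and then over $G$ gives
\[
e^{-\Phi(A)}=\E\exp\Big(\mathrm{i}\,\frac{\tr G^\top AG'}{\sigma\sqrt k}\Big).
\]
In this proof, sums run over $0<c_x\le\gamma$. Let $S_0=\sum_x\tilde N_xxx^\top$, where the $\tilde N_x$ are independent $\mathrm{Poisson}(\alpha_x)$ variables. Put $u_x=x/|x|$ and $Z_x=(G^\top u_x)^\top(G'^\top u_x)/\sqrt k$. Taking the modulus of the Poisson characteristic function, we get for every fixed symmetric $A$
\[
\E e^{-\Phi(S_0-A)}\le\E\exp\Big(-\sum_x\alpha_x\big(1-\cos(c_xZ_x/\sigma)\big)\Big).
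\]
Each $Z_x$ has the law of $Z$. It depends only on the image of $(G,G')$ under the projection $P_x=u_xu_x^\top\otimes I_{2k}$. The weights $w_x=\alpha_xc_x/a$ satisfy $\sum_xw_xP_x\preceq I$. We apply (\ref{e:BL}) with $f_x=\exp(-(1-\cos(c_xZ_x/\sigma))/c_x)$. Since $a\ge1$, the right hand side above is at most $\exp(-\sum_xw_xF(c_x))$. Hence
\begin{equation}\label{e:ball}
\Prob\big(\Phi(S_0-A)\le w\big)\le\exp\Big(w-\sum_xw_xF(c_x)\Big).
\end{equation}
By the chain rule, $\cD(N)-\cD(N^{>\gamma})$ is the mean divergence of the conditional law of the remaining multiplicities from their Poisson law. Given $N^{>\gamma}$, this conditional law is supported on the event in (\ref{e:ball}) with $A=I-S(N^{>\gamma})$. The lemma follows.
\end{proof}

\begin{lem}\label{l:F}
(On the function $F$). For all $c>0$,
\begin{equation}\label{e:Fbig}
e^{-F(c)}\le4\sigma/\sqrt c+\sqrt c .
\end{equation}
Suppose also that fixed numbers $\omega>0$ and $\kappa\le1$ satisfy
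\begin{equation}\label{e:dual}
\tfrac12\log(1+\zeta y)+\omega/y\ge\kappa\qquad\text{for all }y>0 .
\end{equation}
Then for every $\delta>0$ there is a $k$ such that, for all large $\lambda$,
\begin{equation}\label{e:Fsmall}
F(c)+\frac{\omega}{\lambda c}\ge\kappa-\delta\qquad\text{for all }0<c\le\lambda^{-3/4}.
\end{equation}
\end{lem}

\begin{proof}
The variable $Z$ is a mixture of centered Gaussians. Its density is unimodal, with maximum $\sqrt{k/(2\pi)}\,\E|g|^{-1}\le\sqrt{k/(2\pi(k-2))}<1$. The density $p$ of $cZ/\sigma$ is thus unimodal and at most $\sigma/c$, which gives $\sum_{j\in\mathbb{Z}}p(y+2\pi j)\le\sigma/c+1/(2\pi)$ for every $y$. Also, $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, so $\int_{-\pi}^{\pi}e^{-(1-\cos y)/c}dy\le4\sqrt c$. The product of these bounds proves (\ref{e:Fbig}).

Now write $y=\lambda c$. If $y\le\omega$, then (\ref{e:Fsmall}) follows from $F\ge0$. If $y\ge256/\zeta$, then (\ref{e:Fbig}) gives $e^{-F(c)}\le\frac14+\lambda^{-3/8}\le1/e$, which is enough. On the remaining compact range of $y$, bounded convergence gives
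\[
e^{-F(y/\lambda)}\to\E e^{-\zeta yZ^2/2}=\E\big(1+\zeta y|g|^2/k\big)^{-1/2}
\]
uniformly as $\lambda\to\infty$. As $k\to\infty$, this limit tends uniformly to $(1+\zeta y)^{-1/2}$. Relation (\ref{e:dual}) completes the proof.
\end{proof}

The next lemma is a stable version of the argument of Theorem \ref{t:exact}.

\begin{lem}\label{l:heavy}
(On the cost of heavy points). Fix $\gamma\in(0,1)$. Let $N$ be a random multiset of nonzero vectors in $\R^d$, where $d\le\mu$. Suppose that $B=\E S(N)\preceq aI$ with $1\le a=1+o(1)$, and that $\E\|S(N)-B\|_1=o(\mu)$. Then
\[
\cD(N)\ge\sum_{c_x>\gamma}\alpha_x\min(c_x,1)-o(\mu).
\]
\end{lem}

\begin{proof}
We may assume $a\le2$. Put $\Delta=S(N)-B$ and $\bar c_x=\min(c_x,1)$. Fix $\delta>0$ with $\xi:=7\sqrt\delta<\gamma$.

We pad $N$ with zero vectors to length $L$ and order it uniformly at random. This gives an exchangeable sequence $Y$ with $\Prob(Y_j=x)=\alpha_x/L$ for $x\ne0$. As $L\to\infty$ with $N$ fixed, the Poisson limit of the multinomial law gives $\cC(Y)\to\cD(N)$. We define
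\[
A_j=B-\sum_{i<j}Y_iY_i^\top=\sum_{i\ge j}Y_iY_i^\top-\Delta,\qquad R_j=(A_j)_+,\qquad s_j=\frac{L-j+1}{L}.
\]
The matrix $R_j$ is a function of $Y_{<j}$, and $0\preceq R_j\preceq2I$. Since $A_j\succeq-\Delta$,
\begin{equation}\label{e:ER}
\E R_j=s_jB+K_j,\qquad K_j=\E(A_j)_-\succeq0,\qquad\tr K_j\le\E\|\Delta\|_1 .
\end{equation}

Let $\Pi$ be the spectral projection of $\Delta$ for its eigenvalues above $\delta$. Call a vector $x$ with $c_x>\gamma$ \emph{bad} if $|\Pi x|^2>\delta c_x$. We have
\[
\sum_xN_x|\Pi x|^2=\tr\Pi(B+\Delta)\le3\|\Delta\|_1/\delta .
\]
The probabilities $b_x=\Prob(x\text{ is bad}\mid Y_j=x)$ do not depend on $j$, and $\sum_x\alpha_xb_x$ is the expected number of bad points of $N$. Hence
\begin{equation}\label{e:bad}
\sum_{c_x>\gamma}\alpha_xb_x\le\frac{3\,\E\|\Delta\|_1}{\gamma\delta^2}=o(\mu).
\end{equation}

Fix $x$ with $c_x>\gamma$, and let $u=x/|x|$. Suppose that $Y_j=x$ and that $x$ is not bad. The vector $u'=u-\Pi u$ then satisfies
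\[
u'^\top R_ju'\ge u'^\top A_ju'\ge(x^\top u')^2-\delta\ge c_x(1-\delta)^2-\delta\ge\bar c_x-3\delta .
\]
Since $|u-u'|\le\sqrt\delta$ and $R_j\preceq2I$, it follows that $u^\top R_ju\ge\bar c_x-3\delta-4\sqrt\delta\ge\bar c_x-\xi$.

We apply (\ref{e:DV}) with $f=\log(u^\top R_ju+\xi)$. Given $Y_j=x$, the mean of $f$ is at least $\log\bar c_x-b_x\log(1/\xi)$. By (\ref{e:ER}), $\log\E e^f\le\log(as_j+\xi)+u^\top K_ju/\xi$. Divergences are nonnegative, so the one indexed by $(j,x)$ in (\ref{e:chain}) is at least
\[
\log_+\frac{\bar c_x}{as_j+\xi}-b_x\log\frac1\xi-\frac{u^\top K_ju}{\xi}.
\]
We multiply by $\alpha_x/L$ and sum over $j$ and over $x$ with $c_x>\gamma$. The second terms total $o(\mu)$ by (\ref{e:bad}). The third terms total at most $\max_j\tr(BK_j)/(\gamma\xi)=o(\mu)$ by (\ref{e:ER}). Both bounds are uniform in $L$. Letting $L\to\infty$, we obtain
\[
\cD(N)\ge\sum_{c_x>\gamma}\alpha_x\int_0^1\log_+\frac{\bar c_x}{as+\xi}\,ds-o(\mu)
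\ge\frac1a\sum_{c_x>\gamma}\alpha_x\Big(\bar c_x-\xi\log\frac e\xi\Big)-o(\mu).
\]
Finally, $\sum_x\alpha_xc_x\le2\mu$, so $\sum_{c_x>\gamma}\alpha_x\le2\mu/\gamma$. Since $\xi$ is arbitrarily small, the lemma follows.
\end{proof}

\section{Approximate preservation}

In the upper bounds that follow, $M=\sum_{j\le m}X_jX_j^\top$ for \emph{arbitrary} i.i.d.\ vectors $X_j\in\R^\mu$ with finite support. We do not assume $\E M=I$. The bounds therefore cover independent draws from a data set with any fixed probabilities and nonnegative weights, such as leverage score sampling. We work with an event larger than the LEP event, because we need it again for a fixed test point.

\begin{defn}
(The event $\cE(s,\tau)$). For $s>0$, let $\cE(s,\tau)$ be the event that $M\succ0$ and that, for some $\rho>0$, its eigenvalues $\chi_i$ satisfy
\begin{equation}\label{e:event}
\sum_{i=1}^\mu\log\big(1+s\lambda(1-\rho/\chi_i)^2\big)\le s\tau\mu .
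\end{equation}
\end{defn}

The function $s^{-1}\log(1+sy)$ decreases in $s$ and is at most $y$, for $y\ge0$. Hence $\cE(s,\tau)$ grows with $s$, and by (\ref{e:lep}) it contains every sample that is $\sqrt{\tau/\lambda}$-LEP on $\mathcal{Z}$.

On this event the scale $\rho$ is unknown, and some eigenvalues of $M/\rho$ may be arbitrarily large. The next lemma removes both difficulties by conditioning on a few sample points.

\begin{lem}\label{l:reduce}
(On fixing the scale and removing outliers). Fix $\tau\in(0,1)$, $\zeta$ and $k$. Let $s\to0$ and $\Prob(\cE(s,\tau))>0$. Then there is a finitely supported exchangeable sequence $Y_1,\dots,Y_L\in\R^d$, with $L\le m$ and $\mu-o(\mu)\le d\le\mu$, such that $S=\sum_jY_jY_j^\top$ satisfies:
\begin{itemize}
\item[(a)] $\|S-I\|_1=o(\mu)$ and $\Phi(S-I)\le\zeta\tau\mu/2+o(\mu)$, uniformly over all outcomes;
\item[(b)] $\cC(Y)\le-\log\Prob(\cE(s,\tau))+o(\mu)$;
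\item[(c)] $\E S\preceq aI$, where $1\le a=1+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
By enlarging $s$ we may assume $s\ge\lambda^{-1/4}$. We set
\[
\eta=\sqrt s,\qquad r=\lfloor4s\mu/\log\lambda\rfloor,\qquad \ell=r+\lceil r/\eta\rceil\le12\eta\mu/\log\lambda .
\]

\emph{Outliers.} Consider an outcome in $\cE(s,\tau)$ and its scale $\rho$. Call $\chi_i$ an outlier if $|1-\rho/\chi_i|>\lambda^{-1/4}$. Each outlier contributes at least $\frac14\log\lambda$ to (\ref{e:event}), so there are at most $r$ of them. For large $\lambda$, every other eigenvalue satisfies $|\chi_i/\rho-1|\le\eta$, and so $|\chi_i/\rho-1|\le(1+\eta)|1-\rho/\chi_i|$. Once $s\le\zeta/k$, concavity of the logarithm gives
\[
\phi(\chi_i/\rho-1)\le(1+\eta)^2\frac{\zeta}{2s}\log\big(1+s\lambda(1-\rho/\chi_i)^2\big)
\]
for these eigenvalues. They contribute at most $(1+\eta)^2\zeta\tau\mu/2$ to $\Phi(M/\rho-I)$.

By (\ref{e:GS}) there is a set $\mathcal{T}$ of $\ell$ indices such that $\tr PMP\le(1+\eta)^2\mu\rho$, where $P$ projects onto $U=\{X_j:j\in\mathcal{T}\}^\perp$. Let $A$ be the compression of $M/\rho-I$ to $U$. Then
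\[
\tr A\le(1+\eta)^2\mu-(\mu-\ell),\qquad \tr A_-\le\tr(M/\rho-I)_-\le\eta\mu+r .
\]
Hence $\|A\|_1=\tr A+2\tr A_-=o(\mu)$. Compression does not increase any singular value. We bound the contribution of the $r$ largest singular values of $A$ using $\phi(y)\le k\log(1+|y|/\sigma)$, concavity and $\|A\|_1\le\mu$. This gives
\[
\Phi(A)\le(1+\eta)^2\zeta\tau\mu/2+kr\log\Big(1+\frac{\mu}{r\sigma}\Big)=\zeta\tau\mu/2+o(\mu),
\]
because $r\log\lambda=o(\mu)$. The second term is absent if $r=0$.

\emph{The scale.} Let $j_0\notin\mathcal{T}$ maximize $|PX_j|$, and put $b=|PX_{j_0}|^2$. We have $b\le\tr PMP\le mb$ and $\mu\rho/2\le\tr PMP\le2\mu\rho$. Thus $\rho$ lies in $[b/(2\mu),\,2mb/\mu]$, and it is within a factor $1+m^{-2}$ of one of the numbers
\[
\rho'=\frac{b}{2\mu}(1+m^{-2})^i,\qquad 0\le i<m^3 .
\]
Replacing $\rho$ by $\rho'$ moves the eigenvalues of $A$ by at most $2\mu/m^2$ in total. It changes $\Phi(A)$ by $o(1)$, since $|\phi'|\le\sqrt k/\sigma\le\sqrt{k\zeta m}$.

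Next we delete the term $j_0$. This is a rank one change of norm $b/\rho'\le1+\|A\|_1=o(\mu)$, so the trace norm remains $o(\mu)$. By interlacing of singular values, $\Phi$ grows by at most $\phi(\mu)=O(\log m)$. We conclude that the vectors
\begin{equation}\label{e:vectors}
PX_j/\sqrt{\rho'}\in U,\qquad j\notin\mathcal{T}\cup\{j_0\},
\end{equation}
satisfy (a), with bounds that do not depend on the outcome.

\emph{Conditioning.} The number of triples $(\mathcal{T},j_0,i)$ is at most $\binom m\ell m^4$. This is $e^{o(\mu)}$, because $\binom m\ell\le(e\lambda\mu/\ell)^\ell$ and $\ell\log\lambda=o(\mu)$. So for some triple, and some values of the $X_j$ with $j\in\mathcal{T}\cup\{j_0\}$, the vectors (\ref{e:vectors}) satisfy (a) with conditional probability at least $e^{-o(\mu)}\Prob(\cE(s,\tau))$. These values determine $P$ and $\rho'$, and given them the vectors (\ref{e:vectors}) are i.i.d. Let $Y$ be these vectors conditioned on (a). Then (b) follows from (\ref{e:cond}).

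By (a), $\|\E S-I\|_1\le\delta\mu$ for some $\delta\to0$. At most $\sqrt\delta\,\mu$ eigenvalues of $\E S$ exceed $a=1+\sqrt\delta$. We project every $Y_j$ onto the span of the other eigenvectors. This gives (c), and it preserves (a) and (b).
\end{proof}

\begin{thm}\label{t:upper}
(On the rarity of LEP samples). Assume (\ref{e:regime}), and let $0<\tau<1$ and $s\to0$. For arbitrary finitely supported laws of the $X_j$,
\[
\Prob(\cE(s,\tau))\le\exp\big(-(J(\tau)-o(1))\mu\big).
\]
In particular, let $0\le\tau\le1$ and $\varepsilon^2=\tau\mu/m$. For every data set $\mathcal{Z}$, a sample is $\varepsilon$-LEP on $\mathcal{Z}$ with probability at most $\exp(-(J(\tau)-o(1))\mu)$.
\end{thm}

\begin{proof}
The second statement follows from the first, using monotonicity in $\tau$ and continuity of $J$ when $\tau=0$. It is trivial when $\tau=1$. To prove the first, we set
\begin{equation}\label{e:param}
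\begin{gathered}
\beta=\min\big(1,\sqrt{\tau/\tau_*}\big),\qquad \tau'=\tau/\beta^2=\max(\tau,\tau_*),\\
\zeta=\frac{1-\tau'}{\beta\tau'},\qquad\omega=\frac{\beta(1-\tau')}2,\qquad\kappa=\frac{1-\tau'-\log\tau'}2 .
\end{gathered}
\end{equation}
Then $0<\kappa\le1$, with equality when $\tau'=\tau_*$. The left hand side of (\ref{e:dual}) is convex in $1/y$. It is stationary at $y=\beta$, where its value is $\kappa$. Hence (\ref{e:dual}) holds. Moreover,
\begin{equation}\label{e:value}
\kappa-\omega-\zeta\tau/2=\kappa-\beta(1-\tau')=J(\tau).
\end{equation}

Fix $\delta\in(0,\kappa)$. Choose $k$ by Lemma \ref{l:F}, and take $Y$ and $S$ from Lemma \ref{l:reduce}. Let $N$ be the multiset of $Y$. By (b) and (\ref{e:DC}), it suffices to bound $\cD(N)$ from below. Since $J\le1$, we may assume $\cC(Y)\le\cD(N)\le2\mu$. Lemma \ref{l:light} applies with $w=\zeta\tau\mu/2+o(\mu)\le\mu$.

For a small constant $\gamma$, we divide the trace into light, intermediate and heavy parts:
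\[
T_1=\sum_{c_x\le\lambda^{-3/4}}\alpha_xc_x,\qquad
T_2=\sum_{\lambda^{-3/4}<c_x\le\gamma}\alpha_xc_x,\qquad
T_3=\sum_{c_x>\gamma}\alpha_x\min(c_x,1).
\]
Schur's theorem, applied to the Gram matrix of the $Y_j$, gives $\sum_j(|Y_j|^2-1)_+\le\tr(S-I)_+=o(\mu)$. Together with (a), this shows that
\begin{equation}\label{e:total}
T_1+T_2+T_3=(1+o(1))\mu .
\end{equation}

\emph{Intermediate points.} For these points (\ref{e:Fbig}) gives $e^{-F(c_x)}\le2\sqrt\gamma$ when $\lambda$ is large. Lemma \ref{l:light} with threshold $\gamma$ gives $T_2\log\frac1{2\sqrt\gamma}\le a(\cD(N)+w)\le6\mu$. We fix $\gamma$ so small that $T_2\le\delta\mu$.

\emph{Light points.} Let $N'=N^{>\lambda^{-3/4}}$. We apply Lemma \ref{l:light} with threshold $\lambda^{-3/4}$, and then (\ref{e:Fsmall}). Since $\sum_x\alpha_x=L\le\lambda\mu$, we obtain
\begin{equation}\label{e:lightcost}
\cD(N)\ge\cD(N')+(\kappa-\delta)T_1-\omega\mu-\zeta\tau\mu/2-o(\mu).
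\end{equation}

\emph{Heavy points.} To apply Lemma \ref{l:heavy} to $N'$, we show that the light sum $S_1=S-S(N')$ is close to its mean. Let $f=\|S_1-\E S_1\|_1$, regarded as a function of $Y_1,\dots,Y_L$. If the $Y_j$ are replaced by independent vectors with the same marginals, $\E S_1$ is unchanged. Comparison with the Frobenius norm then bounds the mean of $f$ by $(dL\lambda^{-3/2})^{1/2}\le\mu\lambda^{-1/4}$. Changing one vector changes $f$ by at most $2\lambda^{-3/4}$. We apply (\ref{e:DV}) and the bounded differences inequality to $\lambda^{1/4}f$. Under the actual law of $Y$, this gives
\[
\lambda^{1/4}\,\E f\le\cC(Y)+\mu+\mu/2\le4\mu .
\]
With (a), it follows that $\E\|S(N')-\E S(N')\|_1=o(\mu)$. Also $\E S(N')\preceq aI$. Lemma \ref{l:heavy} therefore gives $\cD(N')\ge T_3-o(\mu)$.

We substitute this in (\ref{e:lightcost}), and use $\kappa\le1$, $T_2\le\delta\mu$ and (\ref{e:total}):
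\[
\cD(N)\ge\big((\kappa-\delta)(1-\delta)-\omega-\zeta\tau/2-o(1)\big)\mu .
\]
Since $\delta$ is arbitrary, Theorem \ref{t:upper} follows from (\ref{e:value}).
\end{proof}

The proof suggests an extremal data set. A fraction $\beta$ of the dimensions should share almost all of the sample, and each remaining dimension should be carried by a single point.

\begin{thm}\label{t:lower}
(On the most favorable data sets). Assume (\ref{e:regime}), and let $0\le\tau\le1$ and $\varepsilon^2=\tau\mu/m$. There are categorical data sets $\mathcal{Z}$ for which a sample is $\varepsilon$-LEP on $\mathcal{Z}$, with $\rho=1$, with probability at least $\exp(-(J(\tau)+o(1))\mu)$.
\end{thm}

\begin{proof}
Theorem \ref{t:exact} covers $\tau=0$. Otherwise let $\beta$ and $\tau'$ be as in (\ref{e:param}), and set
\[
K=\Big\lfloor\frac{\beta\mu-1}2\Big\rfloor,\qquad r=\mu-2K-1,\qquad \nu=\Big\lfloor\frac{m-r-1}{2K}\Big\rfloor=(1+o(1))\frac\lambda\beta .
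\]
We take $r$ rare categories with $\nu_j=1$, then $2K$ common categories with $\nu_j=\nu$, and a last category with $\nu_\mu=m-r-2K\nu\ge1$.

The probability of a set of count vectors with total $m$ is at least its probability under independent $N_j\sim\mathrm{Poisson}(\nu_j)$, so we use this law. We require $N_j=\nu_j$ for the rare categories and for the last one. This has probability $e^{-r}\pi_{\nu_\mu}=e^{-(1-\beta)\mu-o(\mu)}$.

For the common categories write $N_j=\nu+\xi_j$. Fix $0<\tau''<\tau'$, and let
\[
\mathcal{A}=\{\xi\in\mathbb{Z}^K:\ |\xi|^2\le\tau''K\nu,\ \max_j|\xi_j|\le\nu^{0.6}\}.
\]
By Stirling's formula, uniformly on $|\xi_j|\le\nu^{0.6}$, the probabilities of $\xi_j$ are $1+o(1)$ times those of a $\mathcal{N}(0,\nu)$ variable rounded to the nearest integer. At the cost of a factor $e^{o(\mu)}$ we may use this rounded law, which is symmetric. Rounding changes $|\xi|$ by $o(\sqrt{K\nu})$, so (\ref{e:cramer}) gives
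\[
\Prob(\mathcal{A})\ge\exp\big(-\tfrac K2(\tau''-1-\log\tau'')-o(\mu)\big).
\]
We split the common categories into two halves. We require that both halves lie in $\mathcal{A}$ and that their sums $\sum_j\xi_j$ be opposite, so that the total count is $m$. The sum takes at most $2m+1$ values on $\mathcal{A}$. By symmetry and the Cauchy--Schwarz inequality, the requirement has probability at least $\Prob(\mathcal{A})^2/(2m+1)$.

When all requirements hold, $M\succ0$ and, for large $\mu$,
\[
\|I-M^{-1}\|_F^2=\sum_j\frac{\xi_j^2}{(\nu+\xi_j)^2}\le(1+o(1))\frac{2K\tau''}{\nu}=(1+o(1))\frac{\beta^2\tau''\mu}{\lambda}\le\varepsilon^2\mu .
\]
As $\tau''\to\tau'$, the total exponent tends to $1-\beta+\frac\beta2(\tau'-1-\log\tau')$. This equals $J(\tau)$, because $\frac12(\tau_*-1-\log\tau_*)=\tau_*$.
\end{proof}

\section{On preservation at a fixed test point}

In [1] the test point is fixed, and the factor $\rho$ may depend on it. Some test points are then easy. In a categorical data set every $x_i$ is an eigenvector of $M$, so every sample with $M\succ0$ is exactly LEP at every training point. The next theorem shows that easy test points are exceptional on every data set. By (\ref{e:lep}), only the direction of $x_t$ matters. Up to sign, it is the direction of $H^{-1/2}\nabla\mathcal{L}(z_t,\hat\theta)$.

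\begin{thm}\label{t:fixed}
(On the rarity of LEP samples at a fixed test point). Assume (\ref{e:regime}), and let $\varepsilon^2=\tau\mu/m$. For every $\tau<1$ there is $b>0$ such that the following holds for all large $\mu$ and every data set. Outside a set of directions $x_t/|x_t|$ of uniform measure at most $e^{-b\mu}$, a sample is $\varepsilon$-LEP at $z_t$ with probability at most $e^{-b\mu}$. For $\tau>1$ there is no such $b$.
\end{thm}

\begin{proof}
We may assume $\tau>0$. Fix $\tau<\tau_1<\tau_2<1$. There is a constant $s>0$ such that $\Prob(\cE(s,\tau_2))\le e^{-J(\tau_2)\mu/2}$ for all large $\mu$ and all data sets. Otherwise a diagonal sequence with $s\to0$ would contradict Theorem \ref{t:upper}.

Fix a matrix $M\succ0$ outside $\cE(s,\tau_2)$, and let $g\in\R^\mu$ be a standard Gaussian vector. For every $\rho>0$, Markov's inequality applied to $\exp(-s\lambda|g-\rho M^{-1}g|^2/2)$ gives
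\begin{equation}\label{e:chernoff}
\Prob\big(|g-\rho M^{-1}g|^2\le\tau_1\mu/\lambda\big)
\le e^{s\tau_1\mu/2}\prod_i\big(1+s\lambda(1-\rho/\chi_i)^2\big)^{-1/2}
\le e^{-s(\tau_2-\tau_1)\mu/2}.
\end{equation}
Suppose that $|g-\rho M^{-1}g|\le\varepsilon|g|$ for some $\rho$. Then $|1-\rho/\chi_i|\le\varepsilon\le1/2$ for some $i$. Hence one of the $2m\mu$ numbers $\rho'=j\chi_i/m$, with $1\le j\le2m$, satisfies $|\rho'/\rho-1|\le1/m$. For this number,
\[
|g-\rho'M^{-1}g|^2\le(\varepsilon+2/m)^2|g|^2=(1+o(1))\,\tau|g|^2/\lambda .
\]
The right hand side exceeds $\tau_1\mu/\lambda$ with probability exponentially small in $\mu$. We apply (\ref{e:chernoff}) to the $e^{o(\mu)}$ values of $\rho'$, and add the probability of $\cE(s,\tau_2)$. It follows that a random sample is $\varepsilon$-LEP at an independent uniform direction with probability at most $e^{-2b\mu}$, for some $b>0$. Markov's inequality over the direction proves the first statement.

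Now let $\tau>1$. By Theorem \ref{t:lower}, some data sets have $\|I-M^{-1}\|_F^2\le\mu/\lambda$ with probability $e^{-o(\mu)}$. For such an $M$, the mean of $|u-M^{-1}u|^2$ over unit vectors $u$ is at most $1/\lambda$. The sample is then $\varepsilon$-LEP at a fraction at least $1-1/\tau$ of all directions. The joint probability is thus $e^{-o(\mu)}$, whereas the first statement would bound it by $2e^{-b\mu}$.
\end{proof}

\section{Discussion}

We have determined, to leading exponential order, the largest fraction of samples that can preserve the influence matrix of a linear classifier. If non-negligible cardinality is read as a non-negligible fraction, the conjecture of [1] requires $m\ge(1-o(1))\mu/\varepsilon^2$ on every data set. This is so for the whole influence matrix and for a generic fixed test point. With half as many points, the expected number of random trials needed to preserve the influence matrix is at least $e^{0.096\mu}$ for large $\mu$. Changing the featurizer, the sampling probabilities or the sampling weights does not remove this cost.

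The two branches of $J$ reflect two ways in which a sample can be accurate in a direction. Many light points can average out unusually well, or one heavy point can be drawn exactly once. The second costs a factor $1/e$ per dimension at any accuracy, and it leaves more of the sample for the other dimensions. It starts to pay at $\tau_*$.

Our bounds concern undamped Hessians built from independent draws of rank one terms. They do not rule out finding a rare sample by deliberate selection, as in spectral sparsification [14]. For a fixed test point we have found the sharp threshold but not the sharp exponent. That exponent, and the exponent for bounded $m/\mu$, remain open.

\section*{References}

\small

\noindent[1] M. Kounavis, O. Dia and I. Ramazanli, ``On Influence Functions, Classification Influence, Relative Influence, Memorization and Generalization'', arXiv:2305.16094, 2023.

\smallskip\noindent[2] P. W. Koh and P. Liang, ``Understanding Black-box Predictions via Influence Functions'', ICML, 2017.

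\smallskip\noindent[3] J. Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices'', arXiv:1912.10754, version of March 2020.

\smallskip\noindent[4] P. Hu, Y. Hu, J. W. Ma and H. Zhao, ``A Unified Theory of Random Projection for Influence Functions'', arXiv:2602.10449, 2026.

\smallskip\noindent[5] J. Fox, M. Kwan and L. Sauermann, ``Combinatorial anti-concentration inequalities, with applications'', arXiv:1905.12142.

\smallskip\noindent[6] G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability'', Periodica Mathematica Hungarica 8, 1977.

\smallskip\noindent[7] M. Rudelson and R. Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions'', International Mathematics Research Notices, 2015.

\smallskip\noindent[8] J. Radhakrishnan, ``An entropy proof of Bregman's theorem'', Journal of Combinatorial Theory, Series A 77, 1997.

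\smallskip\noindent[9] K. Ball, ``Volumes of sections of cubes and related problems'', Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1376, 1989.

\smallskip\noindent[10] F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality'', Inventiones Mathematicae 134, 1998.

\smallskip\noindent[11] V. Guruswami and A. K. Sinop, ``Optimal Column-Based Low-Rank Matrix Reconstruction'', SODA, 2012, arXiv:1104.1732.

\smallskip\noindent[12] C. McDiarmid, ``On the method of bounded differences'', Surveys in Combinatorics, 1989.

\smallskip\noindent[13] Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions'', Journal of the American Statistical Association 62, 1967; C. G. Khatri, ``On certain inequalities for normal distributions and their applications to simultaneous confidence bounds'', Annals of Mathematical Statistics 38, 1967.

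\smallskip\noindent[14] J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers'', SIAM Journal on Computing 41, 2012.

\end{document}
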